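\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sign}{\operatorname{sign}}

\title{How Small Can a Pre-generator Be?\\ Weights versus Base-Model Calls in Composed Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained normalizing flow can be conditioned on a noisy observation by composing it with a second flow, the pre-generator. We ask how large the pre-generator must be when training is free. We allow it $S$ bits of weights and $Q$ black-box calls to the base model per pass. Our base models have one additive coupling layer with $N$ free binary weights and one observed pixel, and rejection sampling conditions them with error $2^{-Q}$. We prove that on most of these models a pre-generator has total variation error $\Omega(1/(Q+1))$ unless $(S+\log N)(Q+1)=\Omega(N)$, while $S=(N/Q)\log_2(Q+1)$ bits give error zero when $Q$ is a power of two. When $Q\to\infty$ and $(S+1)Q^2=o(N)$, we determine the best average variational loss, with its leading constant, for architectures that are invertible by construction: it is that of importance weighting with no training. Finally, even with the base model fully visible, efficient flows of size polynomial in the base model and in $\log(1/\delta)$ cannot always reach error $\delta$ unless the polynomial hierarchy collapses.
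\end{abstract}

\section{Introduction}

We study the cost of representing the posterior of an inverse problem as a normalizing flow. \citet{whang} proposed to do this by composition. They freeze a pre-trained flow, the \emph{base model}, and train a smaller flow, the \emph{pre-generator}, to supply its input noise. The result is again a flow, so it offers likelihoods and inversion as well as samples. They showed that sampling from an exact conditional is NP-hard, and they therefore smooth the observation.

Their hardness result concerns \emph{finding} the posterior. It leaves open whether a small, accurate pre-generator \emph{exists}, and it says nothing about problems where conditional sampling is easy. These questions matter because composition is meant to avoid building a second model as large as the first.

A pre-generator can obtain information about the base model in two ways. It can store it in its weights during training, or it can call the base model while it runs, for instance by feeding likelihood gradients to its layers. We ask:
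\begin{center}
\emph{With $S$ bits of perfectly trained weights and $Q$ calls, how close can a flow get to the posterior?}
\end{center}
We answer this for a family of inpainting problems on which a non-invertible sampler needs no weights and converges exponentially fast in $Q$. Our lower bounds therefore measure the cost of insisting on a flow.

\medskip\noindent\textbf{Our contributions:}
\begin{itemize}
\item We locate a threshold up to a logarithmic factor. For one observed pixel and base models with $N$ free binary weights, the total variation error is $\Omega(1/(Q+1))$ on most base models as long as $(S+\log N)(Q+1)$ is at most a small multiple of $N$ (Theorem~\ref{thm:threshold}). The error can be zero once $SQ=N\log_2(Q+1)$, for $Q$ a power of two (Theorem~\ref{thm:upper}). The lower bound is unconditional and restricts neither depth nor arithmetic.
\item We find the sharp constant further below the threshold. With $m$ observed pixels, $Q\to\infty$ through powers of two and $(1+S/m)Q^2=o(N)$, the best average excess loss of an architecture that is invertible by construction is asymptotic to $m$ times a $Q$-sample importance-weighting gap. A pre-generator with no trained weights attains it (Theorems~\ref{thm:iwae} and~\ref{thm:upper}).
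\item We remove the black-box restriction at high accuracy. Unless the polynomial hierarchy collapses, no efficient family of exact-likelihood models represents all such posteriors to error $\delta$ in size polynomial in the base model and $\log(1/\delta)$ (Theorem~\ref{thm:ph}).
\end{itemize}

\section{Background}

\subsection{Composed Flows}

Write $\gamma$ for the standard Gaussian distribution and its density. Let $f:\Rr^d\to\Rr^d$ be the base model, $A$ the measurement function and $y^*$ the observation. With Gaussian smoothing of width $\sigma$, the likelihood, evidence and latent posterior are
\[
w(z)=\exp\Big(-\frac{\|A(f(z))-y^*\|^2}{2\sigma^2}\Big),\qquad Z=\E_\gamma w,\qquad \pi=\frac{w\gamma}{Z}.
\]
If the pre-generator has output distribution $q$, the loss of \citet{whang} is
\[
\KL(q\,\|\,\gamma)-\E_q\log w=\KL(q\,\|\,\pi)-\log Z .
\]
Thus $\KL(q\,\|\,\pi)$ is the excess loss. Since $f$ is a bijection, KL divergence and total variation distance are the same in latent space and in image space.

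\subsection{Importance Weighting}

Let $X$ be a positive random variable and $\bar X_R$ the mean of $R$ independent copies. The importance-weighted bound \citep{burda} replaces $\log\E X$ by $\E\log\bar X_R$. Its gap is
\begin{equation}\label{eq:gamma}
\Gamma_R=\log\E X-\E\log\bar X_R .
\end{equation}
If $X$ is bounded above and away from zero, a Taylor expansion gives $\Gamma_R=\chi^2/(2R)+O(R^{-3/2})$, where $\chi^2=\operatorname{Var}(X)/(\E X)^2$ \citep[see][]{maddison,domke}.

\section{Hardness of Representing the Conditional}
\label{sec:hard}

\textbf{The base models.}
Let $N=2^n$. A \emph{table} is a function from $\{-1,1\}^n$ to $\{0,1\}$, which we also view as a string of $N$ bits. For a table $\theta$ and $u\in\Rr^n$, put
\[
b(u)=\min\{1,\ n\min_i|u_i|\},\qquad g_\theta(u)=\theta(\sign u)\,b(u),
\]
with $\sign 0=1$. Given tables $\theta_1,\dots,\theta_m$, the base model acts on $m$ blocks $(u_j,v_j)\in\Rr^n\times\Rr$ by
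\[
(u_j,v_j)\longmapsto\big(u_j,\ v_j+g_{\theta_j}(u_j)\big).
\]
We observe the last coordinate of each block, with $y^*=(1,\dots,1)$ and $\sigma=1$. We also write $\theta$ for the tuple of tables, and $Z(\theta)$, $\pi_\theta$ for the evidence and posterior.

This base model is one additive coupling layer \citep{dinh}. It and its inverse are $(1+\log_2N)$-Lipschitz, and the table entries are the output weights of a ReLU network. Rejection sampling with $Q$ evaluations of $f$ has both total variation and KL error at most $m2^{-Q}$. Appendix~\ref{app:prelim} verifies these facts.

Given the orthant of $u_j$, the mean likelihood of block $j$ is one of two numbers $a_0<a_1$, according to the table entry. From now on, $\Gamma_R$ and $\chi^2$ refer to $X$ uniform on $\{a_0,a_1\}$. The number $\chi^2$ lies between two positive absolute constants.

\medskip\noindent\textbf{The pre-generators.}
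A \emph{call} at a point $z$ returns the entries $\theta_j(\sign u_j)$ for $j\le m$. One evaluation of $f$ at the sign vectors reveals these entries. Conversely, they determine $f(z)$ and $f^{-1}(z)$, and also the Jacobians wherever these exist off the coordinate hyperplanes.

\begin{definition}
An \emph{$(S,Q)$-architecture} is a set of at most $2^S$ weight settings $\omega$. Each setting specifies a forward and an inverse procedure. Both are deterministic and Borel measurable, and each makes at most $Q$ adaptive calls. On input $\epsilon\in\Rr^d$, the forward procedure returns a point $F(\epsilon)$ and a Jacobian $J(\epsilon)>0$.

The setting $\omega$ is \emph{valid} for $\theta$ if $F$ is a bijection of $\Rr^d$, the inverse procedure computes $F^{-1}$, and
\begin{equation}\label{eq:cov}
\int h(F(\epsilon))J(\epsilon)\,d\epsilon=\int h(z)\,dz\quad\text{for all Borel }h\ge0 .
\end{equation}
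Its output density $q_{\omega,\theta}$ is then given by $q_{\omega,\theta}(F(\epsilon))=\gamma(\epsilon)/J(\epsilon)$. The architecture is \emph{invertible by construction} if every setting is valid for every $\theta$.
\end{definition}

Training may inspect the whole base model for as long as it likes and choose any valid setting. Stacks of coupling layers whose conditioners call the base model are invertible by construction. The pre-generators of \citet{whang}, amortized or not, are the case $Q=0$.

\medskip\noindent\textbf{Lower bounds.}
The proofs of the next three theorems are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:threshold}
Let $m=1$, and fix an $(S,Q)$-architecture with
\[
(S+\log_2N)(2Q+1)\le N/128 .
\]
For all but a $2/N$ fraction of tables $\theta$, every setting $\omega$ that is valid for $\theta$ satisfies
\[
\TV(q_{\omega,\theta},\pi_\theta)>\frac{1}{10240\,(2Q+1)} .
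\]
\end{theorem}

An accurate flow gives an accurate estimate of the evidence, namely $w\gamma/q$ evaluated at a sample. This alone proves nothing, because training can store the evidence in $\log_2(N+1)$ bits. What we use is that the estimate does not exceed the evidence on average \emph{even when the same weights are run on a different base model}. The weights therefore act as a certificate, checkable with few calls, that the table contains many ones. We show that one such certificate can serve only a $2^{-\Omega(N/(Q+1))}$ fraction of tables.

Further below the threshold we can identify the loss itself.

\begin{theorem}\label{thm:iwae}
Fix $m\ge1$ and an $(S,Q)$-architecture. Let $R=Q+1$ if it is invertible by construction, and $R=2Q+1$ otherwise. Suppose that $\zeta=(1+S/m)R^2/N\le1$. For independent uniformly random tables,
\[
\E_\theta\ \min_{\omega\text{ valid for }\theta}\KL(q_{\omega,\theta}\,\|\,\pi_\theta)\ \ge\ m\Big(\Gamma_R-\Gamma_N-\frac{5\zeta^{1/3}}{R}\Big),
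\]
where an empty minimum is $+\infty$.
\end{theorem}

When $Q\to\infty$ and $\zeta\to0$, the right side is $(1+o(1))\,m\chi^2/(2R)$. In this regime a flow needs $\Omega(m)$ calls to keep its average excess loss bounded, whereas rejection sampling needs $O(\log m)$.

Both theorems concern pre-generators that are too small to contain the base model. To treat larger ones, we take $m=1$ and let $\theta$ be the truth table of a CNF formula $\varphi$ of length $|\varphi|\ge n$. The base model then has a ReLU network of size polynomial in $|\varphi|$. Write $\pi_\varphi$ for its posterior.

\begin{definition}
An \emph{efficient exact-likelihood family} assigns a probability density $q_\omega$ on $\Rr^d$ to every bit string $\omega$ and dimension $d$. It comes with a randomized algorithm that, given $\omega,d,k$, runs in time $\mathrm{poly}(|\omega|,d,k)$. The algorithm's output can be coupled with $z\sim q_\omega$ so that it lies within $2^{-k}$ of $(z,\log q_\omega(z))$, except with probability $2^{-k}$.
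\end{definition}

For example, $\omega$ may describe any stack of affine coupling layers with ReLU conditioners, rational weights and log-scales clipped to a polynomial range. It may contain many copies of the base model.

\begin{theorem}\label{thm:ph}
Suppose there are an efficient exact-likelihood family and a polynomial $p$ with the following property. For every CNF formula $\varphi$ and every $\delta\in(0,1)$, some $\omega$ with $|\omega|\le p(|\varphi|+\log(1/\delta))$ satisfies $\TV(q_\omega,\pi_\varphi)\le\delta$. Then the polynomial hierarchy collapses.
\end{theorem}

The hypothesis asks only that $\omega$ exist. Rejection sampling shows that generators of this size do exist if likelihoods are not required.

\section{Matching Pre-generators}
\label{sec:upper}

\textbf{Grouping the orthants.}
Let $Q=2^\kappa\le N$, and split $u=(u',u'')$ with $u''\in\Rr^\kappa$. The signs of $u'$ select a \emph{group} of $Q$ table entries. A pre-generator can first choose a group, then read all of it, and then condition exactly within it. The only remaining choice is how much mass each group receives. We can store the correct masses in the weights, or we can give all groups equal mass.

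\begin{theorem}\label{thm:upper}
Let $m\ge1$ and let $Q\le N$ be a power of two. There are two architectures, both invertible by construction, with the following properties.
\begin{enumerate}
\item[(a)] The first makes $Q$ calls and has $S=m(N/Q)\log_2(Q+1)$. For every $\theta$, some setting has $q_{\omega,\theta}=\pi_\theta$. All its maps are triangular homeomorphisms.
\item[(b)] The second makes $Q$ calls and has $S=0$. Its average KL error over uniformly random tables is exactly $m(\Gamma_Q-\Gamma_N)$. Its map is continuous off the coordinate hyperplanes.
\end{enumerate}
\end{theorem}

The derivation is in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Comparison with the lower bounds.}
Part (a) shows that the condition on $SQ$ in Theorem~\ref{thm:threshold} is optimal up to a factor $O(\log(Q+1))$. Part (b) matches Theorem~\ref{thm:iwae}. If $Q\to\infty$ through powers of two and $(1+S/m)Q^2=o(N)$, the optimal average excess loss among architectures that are invertible by construction is
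\[
(1+o(1))\,\frac{m\chi^2}{2Q},
\]
and training does not improve the leading term.

\section{Related Work}

\textbf{Hardness of conditioning.}
\citet{whang} reduce 3-SAT to exact conditioning of an additive coupling flow. \citet{gupta} show that noisy posterior sampling with a diffusion prior is hard for typical observations if one-way functions exist. In both results sampling itself is hard. In our examples sampling is easy, and the bounds hold however the weights are found.

\medskip\noindent\textbf{Size of exact-likelihood models.}
\citet{koehler} prove depth lower bounds for invertible networks by counting parameters. Counting does not apply directly once the flow can call the base model: a single rejection sampler, with no weights, approximates every posterior in our family. \citet{lin} separate autoregressive from energy-based models under a nonuniform complexity assumption. Their argument uses the conditional probabilities of prefixes, which a general flow does not provide.

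\medskip\noindent\textbf{Estimating the evidence.}
\citet{ge} prove query lower bounds for normalizing constants of log-concave densities. They use cells with independent hidden types and products of blocks, and our base models follow that pattern. Such bounds restrict untrained flows, but not flows that have stored the normalizing constant. Lemma~\ref{lem:laplace} below is a one-sided relative of the optimality of the sample mean among unbiased estimators \citep{halmos}. Its conclusion is the numeraire property studied by \citet{larsson}.

\medskip\noindent\textbf{Advice versus queries.}
Storing the number of ones in each group is a standard device. It appears in depth-three circuits for majority \citep[see][]{hjp}, in indexes for prefix sums \citep{golynski}, and in proofs of proximity for Hamming weight \citep{gur}. These works also prove lower bounds in their own models. A flow, however, need not compute prefix sums or decide majority. Our Lemma~\ref{lem:soft} extends the counting argument of \citet{ppz} from hard constraints to weighted constraints that may be violated; \citet{meir} give a different extension. In Theorem~\ref{thm:iwae} we handle the weights by running many copies on one oracle, a technique from time--space lower bounds \citep[see][]{chung}.

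\section{Conclusion}

We showed that requiring the posterior to be a flow has a cost even when the observation is smoothed, sampling is easy and training is free. On our one-pixel examples, a black-box pre-generator converges only polynomially in its number of calls until its weights times its calls reach the number of free weights in the base model. A logarithmic factor later, it can be exact.

Three gaps remain. The threshold is located only up to that logarithm. For $m=1$ and $N/Q^2\ll S\ll N/Q$, Pinsker's inequality and our bounds place the optimal average KL error between orders $Q^{-2}$ and $Q^{-1}$, and we do not know the exponent. Finally, Theorem~\ref{thm:ph} concerns exponentially small error and does not rule out polynomial-size flows at inverse-polynomial error.

\appendix

\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{Properties of the Base Models}
\label{app:prelim}

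\textbf{Networks.} We have
\[
g_\theta(u)=\sum_{c\in\{-1,1\}^n}\theta(c)\,\relu\big(\min\{1,nc_1u_1,\dots,nc_nu_n\}\big).
\]
If $\theta$ is the truth table of a CNF formula, identify each literal with $u_i$ or $-u_i$. Then we also have
\[
g_\theta(u)=\relu\Big(\min\Big\{b(u),\ n\min_{\text{clauses}}\ \max_{\text{literals}}(\pm u_i)\Big\}\Big).
\]
Minima, maxima and absolute values are computed by small ReLU networks. The function $g_\theta$ is continuous and is $n$-Lipschitz on each orthant, so it is $n$-Lipschitz.

\medskip\noindent\textbf{Evidence.} For standard Gaussian $v$ and $u$, put
\[
\ell(t)=\E\, e^{-(v+t-1)^2/2}=2^{-1/2}e^{-(t-1)^2/4},\qquad a_0=\ell(0),\qquad a_1=\E\,\ell(b(u)),\qquad\Delta=a_1-a_0 .
\]
The function $\ell$ increases on $[0,1]$, with $\ell(0)>0.55$ and $\ell(1)-\ell(0)>0.15$. A union bound gives $\Pr[b(u)=1]\ge1-\sqrt{2/\pi}>1/5$. Hence
\begin{equation}\label{eq:consts}
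\tfrac12<a_0<a_1<1,\qquad \tfrac1{40}\le\Delta<\tfrac12 .
\end{equation}
The signs of $u$ are uniform and independent of $b(u)$, so
\begin{equation}\label{eq:Z}
Z(\theta)=\prod_{j=1}^m\Big(\frac1N\sum_c a_{\theta_j(c)}\Big).
\end{equation}
For $m=1$ this equals $Z_{|\theta|}$, where $|\theta|$ is the number of ones and $Z_k=a_0+\Delta k/N$.

\medskip\noindent\textbf{Rejection sampling.} In all blocks in parallel, propose from $\gamma$ and accept with probability equal to the block's likelihood. After $Q$ failures, return a fresh Gaussian sample. Each proposal is accepted with probability above $1/2$. The output of a block is therefore a mixture of its posterior and $\gamma$, with weight at most $2^{-Q}$ on $\gamma$. For one block, $\KL(\gamma\,\|\,\pi)\le\E_\gamma(v+g_\theta(u)-1)^2/2\le1$. By convexity and independence of the blocks, both errors are at most $m2^{-Q}$.

\subsection{From a Pre-generator to an Evidence Estimator}

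\begin{lemma}\label{lem:est}
Fix a setting $\omega$ of an $(S,Q)$-architecture. Let $R=2Q+1$, or $R=Q+1$ if the architecture is invertible by construction. There is a randomized procedure that reads at most $R$ entries of each table and returns $W\ge0$, such that:
\begin{enumerate}
\item[(i)] $\E W\le Z(\theta)$ for every $\theta$, whether or not $\omega$ is valid for it;
\item[(ii)] if $\omega$ is valid for $\theta$, then $W=Z(\theta)\,\pi_\theta(z)/q_{\omega,\theta}(z)$ with $z\sim q_{\omega,\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\epsilon\sim\gamma$ and compute $z=F(\epsilon)$ and $J(\epsilon)$. Run the inverse procedure on $z$, and use one more call to evaluate $w(z)$. Let $V$ record the entries read and their values. If $V$ agrees with some tables for which $\omega$ is valid, \emph{accept} and return
\[
W=w(z)\gamma(z)J(\epsilon)/\gamma(\epsilon).
\]
Otherwise return $0$. If $\omega$ is valid for $\theta$, we always accept, and (ii) follows.

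For (i), fix any $\theta$. Partition the accepted inputs into finitely many Borel sets $E_V$ according to their record. On $E_V$, both procedures behave exactly as they do on some fixed tables for which $\omega$ is valid. Applying \eqref{eq:cov} for those tables to $h=w\gamma\mathbf 1_{F(E_V)}$ gives
\[
\int_{E_V}W(\epsilon)\gamma(\epsilon)\,d\epsilon=\int_{F(E_V)}w(z)\gamma(z)\,dz .
\]
Moreover, for every accepted $\epsilon$, the inverse procedure run on $\theta$ recovers $\epsilon$ from $F(\epsilon)$. The sets $F(E_V)$ are therefore disjoint, and summing over $V$ gives (i).

If the architecture is invertible by construction, we skip the inverse pass, always accept, and apply \eqref{eq:cov} directly.
\end{proof}

\subsection{A Coding Lemma for Weighted Constraints}

An \emph{$R$-subcube} of $\{0,1\}^N$ is a set defined by fixing at most $R$ coordinates. Write $\theta^i$ for $\theta$ with coordinate $i$ flipped. The first lemma is due to \citet{ppz}, and we include its short proof.

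\begin{lemma}\label{lem:ppz}
Let $\Omega$ be obtained from $\{0,1\}^N$ by removing some $R$-subcubes, and let $s_\Omega(\theta)=|\{i:\theta^i\notin\Omega\}|$. Then $\sum_{\theta\in\Omega}2^{s_\Omega(\theta)/R}\le2^N$.
\end{lemma}

\begin{proof}
Generate a string by setting its coordinates in uniformly random order. Call a value \emph{blocked} if, together with the values already set, it puts the string in a removed subcube. If exactly one value is blocked, take the other. Otherwise toss a fair coin.

Fix $\theta\in\Omega$. While the choices agree with $\theta$, the value $\theta_i$ is never blocked. If $\theta^i$ lies in a removed subcube, then $i$ is one of that subcube's fixed coordinates. With probability at least $1/R$ it comes last among them, and then no coin is tossed for it. By Jensen's inequality, $\theta$ is generated with probability at least $2^{-N+s_\Omega(\theta)/R}$. These probabilities sum to at most one.
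\end{proof}

\begin{lemma}\label{lem:soft}
Let $k$ be an integer with $N/3\le k\le N$. Let $H=\sum_Ch_C\mathbf 1_C$, where $C$ ranges over $R$-subcubes and $0\le h_C<\infty$. If $H(\theta)\ge k-|\theta|$ for every $\theta$, then
\[
\sum_{|\theta|=k}16^{-H(\theta)}<2^{N-N/(32R)} .
\]
\end{lemma}

\begin{proof}
Form a random set $\Omega$ by removing each $C$ independently with probability $1-16^{-h_C}$. Then
\[
p(\theta):=\Pr[\theta\in\Omega]=16^{-H(\theta)} .
\]
Let $P_j=\sum_{|\theta|=j}p(\theta)>0$. Since $\Pr[\theta\in\Omega,\ \theta^i\notin\Omega]\ge p(\theta)-p(\theta^i)$, for $j\ge1$ we have
\[
\E\sum_{\theta\in\Omega,\,|\theta|=j}s_\Omega(\theta)\ \ge\sum_{|\theta|=j}\ \sum_{i:\theta_i=1}\big(p(\theta)-p(\theta^i)\big)=jP_j-(N-j+1)P_{j-1}\ \ge\ jP_j-NP_{j-1}.
\]
The pairs $(\Omega,\theta)$ with $\theta\in\Omega$ and $|\theta|=j$ have total mass $P_j$. Take expectations in Lemma~\ref{lem:ppz} and apply Jensen's inequality to these pairs. This gives
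\[
P_j\cdot2^{(j-NP_{j-1}/P_j)/R}\le2^N .
\]
Consequently,
\begin{equation}\label{eq:step}
j\ge N/4\ \text{ and }\ P_j\ge2^{N-N/(8R)}\quad\Longrightarrow\quad P_{j-1}\ge P_j/8 .
\end{equation}

Let $B=N/(32R)$ and suppose that $P_k\ge2^{N-B}$. For every integer $0\le s\le B$ we have $k-s\ge N/4$ and $B+3s\le N/(8R)$. So we can apply \eqref{eq:step} $t=\lfloor B\rfloor+1$ times in succession, and obtain
\[
P_{k-t}\ge2^{N-B-3t}>2^{N-4t}.
\]
But $H\ge t$ on strings with $k-t$ ones, so $P_{k-t}\le2^N16^{-t}$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $R=2Q+1$. Fix a setting $\omega$ and an integer $k\in[N/3,N]$. With $W$ from Lemma~\ref{lem:est}, define for every table
\[
H(\theta)=\frac N\Delta\,\E\,(Z_k-W)_+ .
\]
For fixed $\epsilon$, the estimator is a decision tree of depth at most $R$ in the table entries, and its leaves are $R$-subcubes. Averaging over $\epsilon$ shows that $H$ has the form required by Lemma~\ref{lem:soft}. By Lemma~\ref{lem:est}(i),
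\[
H(\theta)\ge\frac N\Delta\,(Z_k-Z_{|\theta|})=k-|\theta| .
\]

Now suppose that $|\theta|=k$ and $\omega$ is valid for $\theta$. Write $q=q_{\omega,\theta}$. By Lemma~\ref{lem:est}(ii) and \eqref{eq:consts},
\[
H(\theta)=\frac{NZ_k}{\Delta}\,\E_q\Big(1-\frac{\pi_\theta}{q}\Big)_+\le40N\,\TV(q,\pi_\theta).
\]
If $\TV(q,\pi_\theta)\le1/(10240R)$, then $H(\theta)\le N/(256R)$, so $16^{-H(\theta)}\ge2^{-N/(64R)}$. By Lemma~\ref{lem:soft}, fewer than $2^{N-N/(64R)}$ tables have these properties for the given $\omega$ and $k$.

There are at most $2^SN\le2^{N/(128R)}$ pairs $(\omega,k)$. Together they account for at most a fraction $2^{-N/(128R)}\le1/N$ of all tables. By Hoeffding's inequality, the tables with $|\theta|<N/3$ form a fraction at most $e^{-N/18}$. This is at most $1/N$, because the hypothesis forces $N\ge128$. \qed

\subsection{Proof of Theorem~\ref{thm:iwae}}

We first show that no estimator beats the sample mean on the logarithmic scale.

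\begin{lemma}\label{lem:laplace}
Let $P$ be a distribution with finite support in $(0,\infty)$. For an array $(X_{ji})_{j\le m,\,i\le R}$ with entries in this support, let
\[
Y_j=\alpha_j+\frac\lambda R\sum_{i=1}^RX_{ji},\qquad \alpha_j\ge0,\quad\lambda>0 .
\]
Let $\Psi\ge0$ be a function of the array. Suppose that $\E\Psi\le\E\prod_jY_j$ whenever the entries are independent and those in each row have a common distribution. Then, if all entries are independent with distribution $P$,
\[
\E\Big[\Psi\Big/\prod_jY_j\Big]\le1 .
\]
\end{lemma}

\begin{proof}
For $s\in(0,\infty)^m$, reweight the distribution of the array by $e^{-\sum_js_jY_j}$. The entries remain independent, with a common distribution in each row. The hypothesis gives, under the original distribution,
\[
\E\big[\Psi\,e^{-\sum_js_jY_j}\big]\le\E\prod_jY_je^{-s_jY_j}.
\]
Integrate over $s$ using Tonelli's theorem. The left side becomes $\E[\Psi/\prod_jY_j]$ and the right side becomes $1$.
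\end{proof}

\noindent\textbf{Many runs on the same tables.}
Put $\mu=(a_0+a_1)/2$ and $K=\lfloor\zeta^{1/3}N/R\rfloor$. Since $R^2/N\le\zeta\le1$, the number inside the floor is at least one, and
\begin{equation}\label{eq:K}
\tfrac12\zeta^{1/3}\le KR/N\le\zeta^{1/3}\le1 .
\end{equation}
Fix $\omega$. Run its estimator $K$ times on the same random tables, with independent inputs $\epsilon_1,\dots,\epsilon_K$, to get $W_1,\dots,W_K$. Pad each run so that it reads exactly $R$ previously unread entries of each table.

For table $j$, list the values $a_{\theta_j(c)}$ in the order in which the entries are first read. We call this list \emph{tape} $j$. The $mKR$ tape symbols are independent, uniform on $\{a_0,a_1\}$, and independent of the inputs.

For run $k$, let $t=(k-1)R$. Let $T_{jk}$ be the sum of the first $t$ symbols of tape $j$, and $\bar X_{jk}$ the mean of the next $R$. Define
\[
Y_{jk}=\frac{T_{jk}+(N-t)\bar X_{jk}}N .
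\]
Condition on the first $k-1$ runs. Let $\Psi$ be the average of $W_k$ over $\epsilon_k$, viewed as a function of the next $R$ symbols of each tape. Suppose the unread entries were drawn independently, with an arbitrary common distribution in each table. Lemma~\ref{lem:est}(i) and \eqref{eq:Z} would then give $\E\Psi\le\E Z(\theta)=\E\prod_jY_{jk}$. Thus Lemma~\ref{lem:laplace} applies, and $W_k/\prod_jY_{jk}$ has conditional expectation at most one. Setting
\[
U_\omega=\sum_{k,j}\log Y_{jk},\qquad M_\omega=e^{-U_\omega}\prod_kW_k,
\]
we conclude that $\E M_\omega\le1$.

\medskip\noindent\textbf{The mean of $U_\omega$.}
For $s\in[0,1]$, let $\psi(s)=\E\log(\mu+s(\bar X_R-\mu))$. By \eqref{eq:consts},
\[
|\psi'(s)|=\E\,\frac{s(\bar X_R-\mu)^2}{\mu\,(\mu+s(\bar X_R-\mu))}\le4\operatorname{Var}\bar X_R\le\frac1R .
\]
Also $\psi(1)=\log\mu-\Gamma_R$. Jensen's inequality in the variable $T_{jk}$ gives
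\[
\E\log Y_{jk}\le\psi(1-t/N)\le\log\mu-\Gamma_R+\zeta^{1/3}/R .
\]

\noindent\textbf{The fluctuations of $U_\omega$.}
Each $Y_{jk}$ is a convex combination of tape symbols, so $Y_{jk}\ge a_0>\Delta$. Changing one symbol therefore changes $U_\omega$ by at most $1/R+K/N\le2/R$. The bounded differences inequality \citep{mcd} gives
\[
\E\, e^{s(U_\omega-\E U_\omega)}\le\exp\Big(\frac{s^2}{8}\cdot mKR\cdot\frac4{R^2}\Big)=\exp\Big(\frac{s^2mK}{2R}\Big)\quad\text{for all }s\in\Rr .
\]
Use the same inputs $\epsilon_k$ for all settings. The maximal inequality for at most $2^S$ subgaussian variables yields
\begin{equation}\label{eq:U}
\E\max_\omega U_\omega\le mK\big(\log\mu-\Gamma_R+\zeta^{1/3}/R\big)+\sqrt{2mKS/R}.
\end{equation}

\noindent\textbf{Choosing the best weights.}
Let $D$ be the left side of the theorem, which we may assume finite. Let $\omega(\theta)$ attain the minimum. By Jensen's inequality,
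\begin{equation}\label{eq:M}
\E\log M_{\omega(\theta)}\le\log\sum_\omega\E M_\omega\le S .
\end{equation}
By Lemma~\ref{lem:est}(ii) and \eqref{eq:Z}, each run with weights $\omega(\theta)$ satisfies
\[
\E\log W_k=\E\log Z(\theta)-D=m(\log\mu-\Gamma_N)-D .
\]
Since $\sum_k\log W_k=\log M_\omega+U_\omega$, adding \eqref{eq:U} and \eqref{eq:M} and dividing by $mK$ gives
\[
\frac Dm\ge\Gamma_R-\Gamma_N-\frac{\zeta^{1/3}}R-\frac S{mK}-\sqrt{\frac{2S}{mKR}} .
\]
Finally, $S/m\le\zeta N/R^2$ and \eqref{eq:K} give $S/(mK)\le2\zeta^{2/3}/R$. Each of the last two terms is therefore at most $2\zeta^{1/3}/R$. \qed

\subsection{Proof of Theorem~\ref{thm:ph}}

Let $\#\varphi$ be the number of satisfying assignments of $\varphi$. We show that deciding whether $\#\varphi\ge t$, for $0\le t\le N$, is in $\Sigma_3^p$. Binary search then puts $\mathrm P^{\#\mathrm P}$ inside $\mathrm P^{\Sigma_3^p}$. Since $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ \citep{toda}, the hierarchy collapses.

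\medskip\noindent\textbf{The test.}
Put $d=n+1$, $\eta=1/(1000N)$ and $B=1+d/\eta$. For any string $\omega$ and $z\sim q_\omega$, let $W=w(z)\gamma(z)/q_\omega(z)$. Because $q_\omega$ is a probability density, $\E W\le Z_{\#\varphi}$.

The number $Z_t$ can be computed to $O(n)$ bits in polynomial time. Indeed,
\[
a_1=\ell(0)+\int_0^1\ell'(s)\Big(1-\operatorname{erf}\frac{s}{n\sqrt2}\Big)^n ds .
\]
The integrand is entire and is bounded by an absolute constant on the complex disk $|s|\le2$, so $O(n)$ terms of its Taylor series suffice.

The test runs the family's algorithm with precision parameter $k$ and obtains a point $\tilde z$ and a log-density. It \emph{passes} if $\|\tilde z\|\le B$ and the computed value of $\log(W/Z_t)$ is at least $-2\eta$. On the ball of radius $B+1$, the function $\log(w\gamma)$ is $O(nB)$-Lipschitz and can be evaluated in polynomial time. We can therefore choose $k=O(n)$ so that two things hold. The coupling with $z$ fails with probability at most $\eta$. When it succeeds and $\|\tilde z\|\le B$, the total numerical error in $\log(W/Z_t)$ is at most $\eta$.

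\medskip\noindent\textbf{Completeness.}
Suppose $\#\varphi\ge t$. By hypothesis, some $\omega$ of polynomial length has $\TV(q_\omega,\pi_\varphi)\le\eta^2$. Since $W/Z_t\ge\pi_\varphi(z)/q_\omega(z)$, Markov's inequality for $(1-\pi_\varphi/q_\omega)_+$ gives
\[
\Pr[\log(W/Z_t)<-\eta]\le\frac{\eta^2}{1-e^{-\eta}}\le2\eta .
\]
Since $\pi_\varphi\le2\gamma$, we also have $\Pr[\|z\|>B-1]\le\eta^2+2\eta^2/d\le\eta$. Including the failure of the coupling, the test fails with probability at most $4\eta$.

\medskip\noindent\textbf{Soundness.}
Suppose that for some $\omega$ the test fails with probability at most $16\eta$. Then $W\ge Z_te^{-3\eta}$ with probability at least $1-17\eta$. Hence
\[
Z_{\#\varphi}\ge\E W\ge Z_t(1-20\eta)>Z_t-\Delta/N,
\]
by \eqref{eq:consts}. It follows that $\#\varphi\ge t$.

\medskip\noindent\textbf{Verification.}
The failure probability is the fraction of inputs accepted by a polynomial-size circuit. By \citet{stock}, such a fraction can be approximated within a factor of two in deterministic polynomial time with a $\Sigma_2^p$ oracle. Guess $\omega$, and accept if the approximation is at most $8\eta$. This is the required $\Sigma_3^p$ algorithm. \qed

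\section{Derivation of the Matching Pre-generators}
\label{app:upper}

We prove Theorem~\ref{thm:upper} for one block. The blocks can be processed in parallel, since one call reads an entry of every table. Weight bits and KL errors add over blocks.

We use the Knothe--Rosenblatt map between positive densities. It sets one coordinate at a time by matching conditional distribution functions. It is a triangular bijection, and its Jacobian is the ratio of the source density to the target density at corresponding points.

\subsection{Storing the Group Masses}

For a group $G$, let $k_G\in\{0,\dots,Q\}$ be its number of ones. Let $L(u')=\E_{u''}\,\ell(b(u',u''))$. The signs of $u''$ are independent of its absolute values, so the posterior marginal of $u'$ is proportional to
\begin{equation}\label{eq:marg}
\gamma(u')\Big[a_0+\frac{k_G}Q\big(L(u')-a_0\big)\Big],\qquad G=\sign u' .
\end{equation}
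A weight setting is a list of $N/Q$ numbers in $\{0,\dots,Q\}$, to be used as the $k_G$. This gives $S=(N/Q)\log_2(Q+1)$. For any list, \eqref{eq:marg} is positive. It is also continuous, because $L=a_0$ on the coordinate hyperplanes.

The forward pass first maps the leading $n-\kappa$ noise coordinates to the normalized density \eqref{eq:marg}. This takes no calls. It then reads the $Q$ entries of the group $\sign u'$. They determine the conditional density $\pi_\theta(u'',v\mid u')$, to which it maps the remaining coordinates. It now knows the output density, and hence $J$. The inverse pass reads the same group and reverses these steps.

All the densities involved are continuous, positive and bounded by a constant multiple of a Gaussian density. Their conditional distribution functions are thus jointly continuous and strictly increasing. The map is therefore a homeomorphism for every list and every table. With the true counts, its output distribution is $\pi_\theta$. This proves (a).

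\subsection{Using Equal Group Masses}

Let $\mathcal R_G$ be the open region where $u'$ has sign pattern $G$. It has Gaussian mass $Q/N$. For an input in $\mathcal R_G$, read the group $G$ and apply the Knothe--Rosenblatt map from $\gamma(\cdot\mid\mathcal R_G)$ to $\pi_\theta(\cdot\mid\mathcal R_G)$. Use the identity on the boundaries between regions. Each region is mapped homeomorphically onto itself, so the inverse also needs only $Q$ calls.

Let $\bar X_G$ be the mean of $a_{\theta(c)}$ over the group. Then $\pi_\theta(\mathcal R_G)=(Q/N)\bar X_G/Z(\theta)$, so the output density $q$ satisfies $q/\pi_\theta=Z(\theta)/\bar X_G$ on $\mathcal R_G$. Therefore
\[
\KL(q\,\|\,\pi_\theta)=\log Z(\theta)-\frac QN\sum_G\log\bar X_G .
\]
By \eqref{eq:gamma} and \eqref{eq:Z}, its expectation over a uniformly random table is $\Gamma_Q-\Gamma_N$. This proves (b). \qed

\end{document}
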